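# Chattering of optimal controls in second-order integral equations

Claude

*Autonomous unpublished manuscript*

Abstract. We ask when an optimal control of a double Fredholm integral equation can chatter. The control set is finite, the domain is bounded and convex, the equation is smooth with a uniquely solvable linearization, and there are no state constraints. Suppose that the Taylor matrices of order $q$ of the second-variation kernels all fail to be positive semidefinite at a point of the diagonal, and that the cost is smooth apart from a $C^{2q+1}$ running cost of the control. We prove that a locally optimal control then has bounded variation near that point. The exponent $2q+1$ cannot be lowered in general. For quadratic functionals with a smooth kernel, an a priori perimeter bound holds if and only if such a $q$ exists at every point. For an analytic kernel, it holds if and only if the functional is not convex. For Volterra equations we treat only $q=0$.

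## 1. Chattering in double integral equations.

This paper concerns the regularity of optimal controls for the systems introduced by Belbas [B]. The state equation is

$$\varphi(x)=\varphi_0(x)+\int_G f_1(x,y,\varphi(y),u(y))\,dy+\tfrac12\int_G\int_G f_2(x,y,z,\varphi(y),\varphi(z),u(y),u(z))\,dy\,dz, \tag{1.1}$$

and the functional to be minimized is

$$J=\int_G [g(x,u(x))+F_1(x,\varphi(x),u(x))]\,dx+\tfrac12\int_G\int_G F_2(x,z,\varphi(x),\varphi(z),u(x),u(z))\,dx\,dz. \tag{1.2}$$

Throughout, $G\subset R^d$ is bounded, open and convex, $\varphi$ takes values in $R^n$, and $u$ takes values in a finite set $U$. There are no other constraints. The functions $\varphi_0,f_i,F_i$ are $C^\infty$ up to the boundary. As in [B], $f_2$ and $F_2$ are symmetric under exchange of the two integration points. The running cost $g$ is continuous on $\overline G\times U$, and further smoothness will be specified when needed. We also admit relaxed controls. This covers a control $0\le u\le1$ on which the data depend affinely in each control argument, as in bilinear systems.

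We say that a control *chatters* if it is not an ordinary control of bounded variation. For $d=1$, this means that it is properly relaxed or switches infinitely often.

In [B], the second variation is expressed through a kernel in two variables, and its positivity is used to obtain sufficient conditions. We ask what a *lack* of positivity says about a control that is optimal nevertheless. The answer is that it prevents chattering, provided that it is visible in the Taylor series of the kernel on the diagonal and $g$ is smooth enough (Theorem 5.2). For analytic data, every lack of positivity is visible there (Section 6). For quadratic functionals, the criterion is also necessary for a priori bounds (Theorem 7.1), and the smoothness we require is sharp (Theorem 7.3).

<u>Example 1.1.</u> Consider the minimization, over $0\le u\le1$, of

$$\int_G g(x)u(x)\,dx+\tfrac12\int_G\int_G\big(e^{-|x-z|^2}-\varepsilon\big)u(x)u(z)\,dx\,dz .$$

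For $\varepsilon=0$, every measurable control is optimal for some smooth $g$. For each $\varepsilon>0$ and each smooth $g$, every local minimizer is the indicator function of a set of finite perimeter. This holds even when the kernel is positive at every point, so that it penalizes concentration of the control. Both assertions are proved in Section 7. ///

Chattering in ordinary differential systems is the subject of [ZB]. The idea of limiting the number of switchings by the second variation is known in that setting from [AG]. Second-order conditions for bang-bang controls in several variables are developed in [CWW, CW], where nondegeneracy assumptions on the switching function play a central role. We make no such assumption.

Three results are closer to ours. Cinti, Serra and Valdinoci [CSV] bound the perimeter of stable sets for nonlocal perimeters. In our notation their kernels are $-k(x-z)$, with $k\ge0$ and $k\ge1$ near the origin, which corresponds to $q=0$. They allow singular kernels, which we do not. Ferreri, Mazari-Fouquer and Prunier [FMP] study unstable free boundaries in elliptic control, and obtain finite perimeter in dimensions one and two. Bilyk, Glazyrin, Matzke, Park and Vlasiuk [BGMPV] prove a dichotomy for analytic interaction energies on spheres: either the uniform measure is minimizing, or all minimizers have support with empty interior (and are discrete, on the circle). Their dichotomy is the precedent for Corollary 7.2. To our knowledge, the variation bounds for $q\ge1$, their sharp exponent, and the converse are new.

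## 2. Relaxed controls and Taylor matrices.

A <u>relaxed control</u> is a measurable family $\mu=(\mu_a)_{a\in U}$ with $\mu_a\ge0$ and $\sum_a\mu_a=1$. Writing $\mu(y)$ in a control argument means averaging that argument with the weights $\mu_a(y)$. An <u>ordinary</u> control $u$ is identified with $\mu_a=1_{\{u=a\}}$. For open $D\subset G$, we let $V(\mu;D)$ be the sum of the total variations of the functions $\mu_a$ in $D$. For an ordinary control, this is the sum of the perimeters in $D$ of the sets $\{u=a\}$.

To a bounded symmetric kernel $K$ we associate the form

$$Q(v):=\int_G\int_G K(x,z)v(x)v(z)\,dx\,dz .$$

We call $K$ positive semidefinite if $Q\ge0$ on $L^1(G)$. If $K\in C^\infty(\overline G\times\overline G)$, its <u>Taylor matrices</u> at $x_0\in\overline G$ are

$$T_q(x_0):=\big[\partial_x^\alpha\partial_z^\beta K(x_0,x_0)\big]_{|\alpha|\le q,\ |\beta|\le q}. \tag{2.1}$$

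The <u>order of nonconvexity</u> of $K$ at $x_0$, or simply its order, is the least $q$ for which $T_q(x_0)$ is not positive semidefinite. It is $\infty$ if there is no such $q$. Thus order $0$ means $K(x_0,x_0)<0$.

The set where the order is at most $q$ is relatively open in $\overline G$. Consequently, an order that is finite everywhere is bounded.

## 3. Controlled double Fredholm equations: the switching kernels.

Fix a relaxed control $\mu^*$ and a corresponding continuous solution $\varphi^*$ of (1.1). We set

$$f(y,x,\varphi,a):=f_1(y,x,\varphi,a)+\int_G f_2(y,x,z,\varphi,\varphi^*(z),a,\mu^*(z))\,dz,$$

$$(A\xi)(y):=\int_G\nabla_\varphi f(y,x,\varphi^*(x),\mu^*(x))\,\xi(x)\,dx .$$

As in [B, Section 5], we assume that the linearized equation is uniquely solvable, that is, that $I-A$ is invertible on $C(\overline G;R^n)$.

The right-hand side of (1.1) is a smooth map of $(\varphi,\mu)\in C\times L^1$ into $C$. By the implicit function theorem, each $\mu$ near $\mu^*$ in $L^1$ determines a unique state near $\varphi^*$, and $J$ is a smooth function of $\mu$. We call $\mu^*$ a <u>local minimizer</u> if it minimizes this function among the relaxed controls in an $L^1$ neighborhood. When $\mu^*$ is ordinary, we require this only among ordinary controls.

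The Hamiltonian and the ancillary Hamiltonian of [B] are

$$H(x,\varphi,a):=g(x,a)+F_1(x,\varphi,a)+\int_G F_2(x,z,\varphi,\varphi^*(z),a,\mu^*(z))\,dz+\int_G\psi(y)f(y,x,\varphi,a)\,dy,$$

$$h_2(x,z,\varphi_1,\varphi_2,a,b):=F_2(x,z,\varphi_1,\varphi_2,a,b)+\int_G\psi(y)f_2(y,x,z,\varphi_1,\varphi_2,a,b)\,dy .$$

The co-state solves $\psi(x)=\nabla_\varphi H(x,\varphi^*(x),\mu^*(x))$. The operator in this linear equation is the adjoint of $I-A$. Hence there is a unique solution among measures, and the equation shows that it is a bounded function.

We need the second variation with respect to the weights $\mu_a$; cf. [Lo] for differential equations. Put

$$H_a(x):=H(x,\varphi^*(x),a),\qquad \Gamma_a(\cdot,x):=(I-A)^{-1}f(\cdot,x,\varphi^*(x),a).$$

With all state arguments evaluated along $\varphi^*$ and omitted, define

$$\Lambda_a(x)[\xi]:=\nabla_\varphi H(x,a)\,\xi(x)+\int_G\nabla_{\varphi_2}h_2(x,y,a,\mu^*(y))\,\xi(y)\,dy,$$

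$$B[\xi,\zeta]:=\int_G\nabla_{\varphi\varphi}H(y,\mu^*(y))(\xi(y)\otimes\zeta(y))\,dy+\int_G\int_G\nabla_{\varphi_1\varphi_2}h_2(y,z,\mu^*(y),\mu^*(z))(\xi(y)\otimes\zeta(z))\,dy\,dz,$$

$$\mathcal K_{ab}(x,z):=h_2(x,z,a,b)+\Lambda_a(x)[\Gamma_b(\cdot,z)]+\Lambda_b(z)[\Gamma_a(\cdot,x)]+B[\Gamma_a(\cdot,x),\Gamma_b(\cdot,z)].$$

The <u>switching function</u> and the <u>switching kernel</u> of a pair $a\ne b$ are

$$\sigma^{ab}:=H_b-H_a,\qquad K^{ab}:=\mathcal K_{aa}-\mathcal K_{ab}-\mathcal K_{ba}+\mathcal K_{bb}. \tag{3.1}$$

The kernel $K^{ab}$ is symmetric. In general it depends on $(\varphi^*,\mu^*)$. We drop the superscripts when the pair is understood. A function $v$ is <u>admissible</u> for the pair if $-\mu_b^*\le v\le\mu_a^*$. It represents the weight transferred from $a$ to $b$.

<u>Proposition 3.1.</u> The kernels $K^{ab}$ and the functions $H_a-g(\cdot,a)$ are $C^\infty$ up to the boundary. They are analytic if $\varphi_0,f_i,F_i$ are analytic in neighborhoods of their closed domains. If $\mu^*$ is a local minimizer, there is a constant $C_0$ such that, for every pair and every admissible $v$ of sufficiently small $L^1$ norm,

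$$\int_G\sigma v\,dx+\tfrac12Q(v)\ge-C_0\|v\|_1^3. \tag{3.2}$$

Moreover,

$$\sigma\ge0\ \text{ a.e. on }\{\mu_a^*>0\},\qquad \sigma\le0\ \text{ a.e. on }\{\mu_b^*>0\}. \tag{3.3}$$

<u>Proof</u>: Differentiation under the integral sign shows that $\varphi^*$, $f$, $H-g$ and $h_2$ are smooth. The map $x\mapsto\Gamma_a(\cdot,x)$ is therefore smooth with values in $C(\overline G)$. The identity $\Gamma_a=f+A\Gamma_a$ then gives joint smoothness in both variables, and the smoothness of $K^{ab}$ follows. For analytic data, the same steps give holomorphic extensions to a complex neighborhood, because all integrated arguments range over compact real sets.

Up to a constant, the Lagrangian is

$$\mathcal L(\varphi,\mu)=\int_G\Big[g+F_1+\int_G\psi(y)f_1(y,\cdot)\,dy\Big](x,\varphi(x),\mu(x))\,dx+\tfrac12\int_G\int_G h_2\,dx\,dz-\int_G\psi\varphi\,dx,$$

with $h_2$ evaluated at $(x,z,\varphi(x),\varphi(z),\mu(x),\mu(z))$. On solutions of (1.1), it differs from $J$ by a constant. At $(\varphi^*,\mu^*)$, the co-state equation gives $\mathcal L_\varphi=0$. The derivatives $\mathcal L_\mu,\mathcal L_{\mu\mu},\mathcal L_{\mu\varphi},\mathcal L_{\varphi\varphi}$ are represented by $H_a,h_2,\Lambda_a,B$, respectively. An increment $\nu$ of the control changes the state by $\sum_a\int_G\Gamma_a(\cdot,x)\nu_a(x)\,dx+O(\|\nu\|_1^2)$. Taylor's formula therefore gives

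$$J(\mu^*+\nu)-J(\mu^*)=\sum_a\int_GH_a\nu_a\,dx+\tfrac12\sum_{a,b}\int_G\int_G\mathcal K_{ab}(x,z)\nu_a(x)\nu_b(z)\,dx\,dz+O(\|\nu\|_1^3).$$

Taking $\nu_b=-\nu_a=v$, and all other components zero, we obtain (3.2) for a minimizer among relaxed controls.

If $\mu^*$ is ordinary, write $v=\theta(\mu_a^*-\mu_b^*)$ with $0\le\theta\le1$, and approximate $\theta$ in the weak-star sense by indicator functions. The resulting $v_j$ produce ordinary controls, and $\|v_j\|_1\to\|v\|_1$. They satisfy (3.2) for large $j$, and every term of (3.2) passes to the limit.

Finally, replacing $v$ by $tv$ and letting $t\downarrow0$ gives $\int\sigma v\ge0$ for all admissible $v$. This is (3.3). ///

<u>Remark 3.1.</u> These problems are called non-Pontryaginian in [B], because $H$ depends on the whole control. Condition (3.3) is the pointwise minimum condition that holds when this functional argument is frozen at $\mu^*$.

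## 4. A dual form of the second-order condition.

A negative direction of a Taylor matrix is a distribution supported at one point, so it cannot be substituted in (3.2). We shall instead separate it from the admissible variations of small first-order cost. The separating functional is a function $p$ that vanishes to finite order only. Below, $t_+:=\max(t,0)$.

<u>Lemma 4.1.</u> Let $\mu^*$ be a local minimizer, and let $K=K^{ab}$ have order at most $q$ at $x_0$. There is a compact set $\mathcal P\subset C^{2q}(\overline G)$, depending only on $K,G,x_0,q$, with the following properties.

(i) Every $p\in\mathcal P$ has a nonzero derivative of some order between $0$ and $q$ at $x_0$.

(ii) For every sufficiently small $\varepsilon>0$, some $p_\varepsilon\in\mathcal P$ satisfies

$$\int_G\Big[\mu_a^*\,(\varepsilon p_\varepsilon-\sigma-\varepsilon^{5/4})_++\mu_b^*\,(\sigma-\varepsilon p_\varepsilon-\varepsilon^{5/4})_+\Big]dx\le\varepsilon^2. \tag{4.1}$$

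<u>Proof</u>: Let $X=W^{s,2}(G)$, with an integer $s>2q+d/2$. This Hilbert space embeds compactly in $C^{2q}(\overline G)$. Since $K$ is smooth, the formula $Q(\ell)=\ell_x(\ell_zK(x,z))$ extends $Q$ to a continuous quadratic form on $X^*$.

By hypothesis, some functional $w(p)=\sum_{|\alpha|\le q}c_\alpha\partial^\alpha p(x_0)$ has $Q(w)=-4$. Choose $\eta>0$ so that $Q\le-3$ on the ball of radius $\eta$ about $w$, and set

$$\mathcal P:=\{p\in X:\ \|p\|_X\le1/\|w\|,\ \ w(p)\ge\eta/\|w\|\}.$$

This set is weakly compact in $X$, hence compact in $C^{2q}(\overline G)$. It satisfies (i).

For admissible $v$, put $\Phi(v):=\int_G(\sigma v+\varepsilon^{5/4}|v|)\,dx$. Consider the convex set

$$\Sigma:=\{v/\varepsilon:\ v\text{ admissible},\ \Phi(v)\le\varepsilon^2\}\subset X^*.$$

By (3.3), $\sigma v\ge0$. Hence $\Phi(v)\le\varepsilon^2$ implies both $\int\sigma v\le\varepsilon^2$ and $\|v\|_1\le\varepsilon^{3/4}$. If $\Sigma$ met the ball about $w$, then (3.2) would give

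$$\varepsilon^2-\tfrac32\varepsilon^2\ge-C_0\varepsilon^{9/4},$$

which is false for small $\varepsilon$.

The separation theorem now provides a unit vector $P\in X$ with $\ell(P)\le w(P)-\eta$ for all $\ell\in\Sigma$. Since $0\in\Sigma$, the function $p_\varepsilon:=P/\|w\|$ belongs to $\mathcal P$. Also, $\varepsilon\int p_\varepsilon v\le\varepsilon^2$ whenever $v$ is admissible and $\Phi(v)\le\varepsilon^2$. If $\Phi(v)>\varepsilon^2$, we apply this to $\varepsilon^2v/\Phi(v)$ and obtain $\varepsilon\int p_\varepsilon v\le\Phi(v)$. In both cases,

$$\int_G\big[(\varepsilon p_\varepsilon-\sigma)v-\varepsilon^{5/4}|v|\big]dx\le\varepsilon^2 .$$

Maximizing the integrand pointwise over $-\mu_b^*\le v\le\mu_a^*$ gives (4.1). ///

## 5. Bounded variation of optimal controls.

We first count switchings along a line. Inequality (4.1) will bound the sum of $p^2/|\sigma'|$ over the switching points. This sum still controls their number near a zero of $p$, because zeros of $\sigma$ that lie close together force $\sigma'$ to be small.

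Let $N$ be the number of unordered pairs in $U$, and fix an ordering $(a,b)$ of each.

<u>Lemma 5.1.</u> Let $\mu$ be a relaxed control on a bounded open interval $I$, and let $c,L>0$. For each pair, suppose that we are given

- a function $\sigma\in C^{2q+1}(I)$ satisfying (3.3) for $\mu$, whose derivatives up to order $2q+1$ are bounded by $L$;
- a function $p\in C^{2q}(I)$ and an integer $0\le k\le q$, with $p^{(k)}\ne0$ and $(p^2)^{(2k)}\ge c$ throughout $I$.

Suppose that, for some positive sequences $\varepsilon_j\to0$ and $\tau_j\to0$,

$$E:=\liminf_{j\to\infty}\ \varepsilon_j^{-2}\sum_{\text{pairs}}\int_I\Big[\mu_a\big(\varepsilon_j(p-\tau_j)-\sigma\big)_++\mu_b\big(\sigma-\varepsilon_j(p+\tau_j)\big)_+\Big]dt<\infty. \tag{5.1}$$

Then $\mu$ agrees a.e. with a piecewise constant ordinary control having at most $3qN+2LE/c$ switchings.

<u>Proof</u>: By Rolle's theorem, the union $Z$ of the zero sets of the functions $p$ has at most $qN$ points.

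*Step 1: the control is ordinary.* Almost everywhere on $\{\mu_a\mu_b>0\}$ we have $\sigma=0$. The integral for this pair in (5.1) is therefore at least

$$\varepsilon_j\int_I\min(\mu_a,\mu_b)\,(|p|-\tau_j)_+\,dt .$$

Since $E<\infty$ and $p\neq0$ a.e., it follows that $\mu_a\mu_b=0$ a.e. Thus $\mu$ is an ordinary control $u$.

*Step 2: the control is a.e. constant on each side of every $t_0\in I\setminus Z$.* We treat the right side. Let $U'$ be the set of values taken with positive measure in every right neighborhood of $t_0$, and suppose that $U'$ has at least two elements. For each pair in $U'$, condition (3.3) produces zeros of $\sigma$ accumulating at $t_0$. Hence $\sigma'(t_0)=0$.

Let $2\rho>0$ be the least of the numbers $|p(t_0)|$, and let $\kappa>0$. Choose a right neighborhood $I'$ on which $u\in U'$ a.e., and on which $|p|\ge3\rho/2$ and $|\sigma'|\le\kappa$ for all pairs in $U'$. Put $r_j:=\varepsilon_j\rho/(2\kappa)$.

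Fix one value in $U'$. The set where it is taken and the complement of that set both have density points in $I'$. For large $j$, we slide an interval of length $r_j$ from one such point to the other. This yields an interval $W\subset I'$ on exactly half of which the value is taken. Some second value occupies measure at least $r_j/(2|U|)$ in $W$.

The switching function of these two values has a zero in $W$, so $|\sigma|\le\kappa r_j=\varepsilon_j\rho/2$ on $W$. Their function $p$ has constant sign on $W$, and $|p|-\tau_j\ge\rho$ for large $j$. One of the two corresponding terms in (5.1) thus has integral at least $(\varepsilon_j\rho/2)\,r_j/(2|U|)$. It follows that

$$E\ge\frac{\rho^2}{8\kappa|U|}.$$

Since $\kappa$ is arbitrary, this is a contradiction.

*Step 3: the contribution of a switching.* Let $t\notin Z$ be a switching point between $a$ and $b$, in either direction. Then $\sigma(t)=0$. If $p(t)>0$, we use the first term of (5.1) on the side where $u=a$. If $p(t)<0$, we use the second term on the side where $u=b$. For $0<\kappa<|p(t)|$ and large $j$, any fixed neighborhood of $t$ contributes at least

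$$\int_0^\infty\Big(\varepsilon_j(|p(t)|-\kappa)-(|\sigma'(t)|+\kappa)y\Big)_+dy=\frac{\varepsilon_j^2(|p(t)|-\kappa)^2}{2(|\sigma'(t)|+\kappa)} .$$

We add these contributions over any finite set of switching points and let $\kappa\to0$. This shows that $\sigma'(t)\ne0$ at each of them, and that

$$\sum_{t}\frac{p(t)^2}{|\sigma'(t)|}\le2E. \tag{5.2}$$

The sum runs over all switching points outside $Z$, each with the functions $p,\sigma$ of its own pair.

*Step 4: counting.* Take $2k+1$ distinct switching points $t_0,\dots,t_{2k}\notin Z$ of one pair, and put $\pi_i:=\prod_{l\ne i}(t_i-t_l)$. Since $\sigma$ vanishes at these points, the remainder formula of Lagrange interpolation gives

$$|\sigma(t)|\le\frac{L}{(2k+1)!}\prod_l|t-t_l|,\qquad\text{hence}\qquad|\sigma'(t_i)|\le\frac{L|\pi_i|}{(2k+1)!}.$$

The mean value theorem for divided differences gives, for some $\xi\in I$,

$$\sum_{i=0}^{2k}\frac{p(t_i)^2}{\pi_i}=\frac{(p^2)^{(2k)}(\xi)}{(2k)!}\ge\frac{c}{(2k)!}.$$

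Combining the two relations, we find

$$\sum_{i=0}^{2k}\frac{p(t_i)^2}{|\sigma'(t_i)|}\ge(2k+1)\frac cL. \tag{5.3}$$

Any finite set of switching points of this pair can be divided into groups of $2k+1$, with at most $2q$ points left over. By (5.2) and (5.3), there are at most $2qN+2LE/c$ switchings outside $Z$. The points of $Z$ add at most $qN$. ///

We can now establish the main result.

<u>Theorem 5.2.</u> Let $\mu^*$ be a local minimizer of (1.1)–(1.2), in the sense of Section 3. Suppose that every switching kernel has order at most $q$ at $x_0\in\overline G$, and that $g(\cdot,a)\in C^{2q+1}(\overline G)$ for all $a$. Then there are $r,C>0$, depending only on $G,x_0,q$ and the switching kernels, such that $\mu^*$ is ordinary on $D:=G\cap B_r(x_0)$ and

$$V(\mu^*;D)\le C\Big(1+\max_{a\ne b}\|\sigma^{ab}\|_{C^{2q+1}(\overline G)}\Big). \tag{5.4}$$

If the hypothesis holds at every $x_0\in\overline G$, the conclusion holds with $D=G$.

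<u>Proof</u>: Consider a tuple of functions $(p^{ab})$ in the product of the $N$ compact sets of Lemma 4.1. The first nonzero homogeneous Taylor term of each $p^{ab}$ at $x_0$ has a degree $k=k^{ab}\le q$. Choose a basis of unit vectors $e$ at which none of these $N$ homogeneous polynomials vanishes. For each such $e$ and each pair,

$$\partial_e^kp(x_0)\ne0,\qquad\partial_e^{2k}(p^2)(x_0)=\binom{2k}{k}\big(\partial_e^kp(x_0)\big)^2>0 .$$

Hence there are $r,c>0$ such that

$$\partial_e^kp\ne0\quad\text{and}\quad\partial_e^{2k}(p^2)\ge c\qquad\text{on }G\cap B_r(x_0), \tag{5.5}$$

both for this tuple and for all tuples close to it in $C^{2q}$. By compactness, one choice of $r,c$ serves for every tuple, with the basis taken from a fixed finite list. These choices depend only on the data named in the theorem.

Now choose $\varepsilon_j\to0$ so that the functions $p_{\varepsilon_j}$ of Lemma 4.1 converge, for every pair, to a limit $p$. Put

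$$\tau_j:=\varepsilon_j^{1/4}+\max_{\text{pairs}}\|p_{\varepsilon_j}-p\|_\infty .$$

The integrands in (5.1) are then bounded above by those in (4.1).

Let $e$ belong to the basis associated with the limiting tuple. For $y\in e^\perp$, let $E(y)$ be the lower limit in (5.1) on the interval $D\cap(y+Re)$. Fubini's theorem, Fatou's lemma and (4.1) give

$$\int_{e^\perp}E(y)\,dy\le N .$$

By (3.3) and (5.5), Lemma 5.1 applies on almost every line that meets $D$. We may take $L$ to be a constant multiple of the bracket in (5.4). Thus $\mu^*$ is ordinary on $D$, and the integral over $e^\perp$ of the number of switchings is at most $3qN(2r)^{d-1}+2LN/c$.

The total variation of the directional derivative $\partial_e$ of an integrable function equals the integral of its essential variations on the lines parallel to $e$ [AFP, Section 3.11]. Applying this to each $\mu_a^*$ and each vector of the basis gives (5.4). The last assertion follows from a finite covering of $\overline G$. ///

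## 6. Equations with analytic data.

For analytic kernels, positivity at one point of the diagonal propagates to the whole domain. This principle is classical, and we include a proof of the form we need.

<u>Lemma 6.1.</u> Let $K$ be symmetric and analytic near $\overline G\times\overline G$. If its order is infinite at one point $x_0\in\overline G$, then $K$ is positive semidefinite.

<u>Proof</u>: For small $\delta$, let $\Omega$ be the $\delta$-neighborhood of $\overline G$ in complex $d$-space. Then $K$ has a bounded holomorphic extension to $\Omega\times\Omega$. Let $Y$ be the real Hilbert space of square-integrable holomorphic functions on $\Omega$ that are real at real points. We extend each $\ell\in Y^*$ to $Y+iY$ by complex linearity. The function $x\mapsto\ell_zK(x,z)$ is holomorphic, real at real points, and bounded by a constant times $\|\ell\|$. Hence $Q(\ell)=\ell_x(\ell_zK)$ is a continuous quadratic form on $Y^*$.

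By hypothesis, $Q\ge0$ on the span of the functionals $h\mapsto\partial^\alpha h(x_0)$. This span is dense in $Y^*$, since by the identity theorem it annihilates only $h=0$. Thus $Q\ge0$ on $Y^*$, and in particular on $L^1(G)$. ///

<u>Theorem 6.2.</u> Let $\varphi_0,f_i,F_i$ be analytic in neighborhoods of their closed domains, and let $g$ be $C^\infty$ up to the boundary. If none of the switching kernels of a local minimizer $\mu^*$ is positive semidefinite, then $\mu^*$ is ordinary and $V(\mu^*;G)<\infty$.

<u>Proof</u>: By Proposition 3.1 and Lemma 6.1, all the orders are finite everywhere on $\overline G$. They are therefore bounded, and Theorem 5.2 applies. ///

<u>Remark 6.1.</u> For two control values, this is a new necessary condition for such data. If a local minimizer chatters anywhere, its second variation $Q$ must be nonnegative on all of $L^1(G)$. This includes variations that violate the control constraints, and variations supported far from the switching set.

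## 7. The quadratic problem: converse results.

We specialize to

$$J_g(u):=\int_G g(x)u(x)\,dx+\tfrac12\int_G\int_G K(x,z)u(x)u(z)\,dx\,dz,\qquad0\le u\le1, \tag{7.1}$$

where $K\in C^\infty(\overline G\times\overline G)$ is symmetric. This is the relaxed problem for $U=\{0,1\}$ and $F_2=K(x,z)ab$. Its quadratic part has the form obtained by eliminating the state in [B, Section 5], with $R_1=0$. The switching kernel is $K$ for every control, and the switching function is $\sigma=g+\int_GK(\cdot,z)u^*(z)\,dz$.

Our constructions use two observations. First, given a continuous function $\omega$ and a number $R>0$, set

$$u^*:=1_{\{\omega<0\}},\qquad g:=R\omega-\int_GK(\cdot,z)u^*(z)\,dz. \tag{7.2}$$

Every competitor $u^*+v$ then satisfies

$$J_g(u^*+v)-J_g(u^*)=R\int_G|\omega||v|\,dx+\tfrac12Q(v). \tag{7.3}$$

The second observation is a standard growth inequality of bang-bang theory; cf. [CWW]. Let $\lambda$ be a finite measure, and let $\rho\ge0$ satisfy $\lambda\{\rho\le t\}\le\Theta t$ for all $t>0$. Then, for $|v|\le1$,

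$$\int\rho|v|\,d\lambda\ge\int_0^\infty\Big(\int|v|\,d\lambda-\Theta t\Big)_+dt=\frac1{2\Theta}\Big(\int|v|\,d\lambda\Big)^2. \tag{7.4}$$

### 7.1. The kernels that admit a priori bounds.

<u>Theorem 7.1.</u> For problem (7.1), the following are equivalent.

(i) The order of $K$ is finite at every point of $\overline G$.

(ii) There are an integer $m$ and a constant $C$ such that, for every $g\in C^m(\overline G)$, every local minimizer is the indicator function of a set whose perimeter in $G$ is at most $C(1+\|g\|_{C^m})$.

(iii) There is an integer $m$ such that the global minimizers have uniformly bounded variation whenever $g$ ranges over a set of smooth functions that is bounded in $C^m(\overline G)$.

In (ii), one may take $m=2q+1$, where $q$ is the largest order of $K$.

<u>Proof</u>: Theorem 5.2 shows that (i) implies (ii), because $\|\sigma-g\|_{C^m}$ is bounded in terms of $K$, $G$ and $m$. Clearly (ii) implies (iii).

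Suppose that the order is infinite at some point, which we take as the origin. Fix $m\ge1$ and an even integer $M>dm$. Let $\Pi$ denote Taylor expansion at $0$ through degree $M-1$. The kernel $\Pi_x\Pi_zK$ is positive semidefinite, since $T_{M-1}(0)$ is. Also,

$$K-\Pi_x\Pi_zK=(I-\Pi_x)K+\Pi_x(I-\Pi_z)K=O(|x|^M+|z|^M).$$

Consequently, for some constant $C_1$,

$$\tfrac12Q(v)\ge-C_1\|v\|_1\int_G|x|^M|v|\,dx. \tag{7.5}$$

For $0<h\le1$, we take

$$\omega(x):=|x|^M+h^m\sin(x_1/h)-\gamma,$$

with a constant $\gamma$ chosen as follows. Push Lebesgue measure on $G$ forward by the function $|x|^M+h^m\sin(x_1/h)$. By the Hardy–Littlewood inequality, the maximal function of the resulting measure exceeds $12|G|h^{-m}$ on a set of length at most $h^m/4$. We can therefore choose $|\gamma|\le h^m/4$ so that

$$|\{x\in G:|\omega(x)|\le t\}|\le24|G|h^{-m}t\qquad\text{for all }t>0 .$$

By (7.4), $h^m\|v\|_1^2\le48|G|\int|\omega||v|$ whenever $|v|\le1$. Since $|x|^M\le|\omega|+2h^m$, we obtain

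$$\|v\|_1\int_G|x|^M|v|\,dx\le97|G|\int_G|\omega||v|\,dx .$$

Fix $R>97C_1|G|$, independently of $h$. By (7.3) and (7.5), the control $u^*$ in (7.2) is the unique global minimizer. The corresponding functions $g$ are smooth, and bounded in $C^m$ uniformly in $h$.

Put $\delta:=(h^m/4)^{1/M}$. On $G\cap B_\delta(0)$ we have $|\omega-h^m\sin(x_1/h)|\le h^m/2$. By convexity, this set contains a coordinate cube of side $c_1\delta$, with $c_1>0$ independent of $h$. Since $\delta/h\to\infty$, the control switches at least $c_2\delta/h$ times on each line through the cube in the $x_1$ direction, for small $h$. Its variation is thus at least $c_3\delta^d/h$. This tends to infinity because $M>dm$. Hence (iii) fails for every $m\ge1$, and so also for $m=0$. ///

<u>Corollary 7.2.</u> If $K$ is analytic near $\overline G\times\overline G$, exactly one of the following holds.

(a) The functional (7.1) is convex, and every measurable $u:G\to[0,1]$ is a global minimizer for some analytic $g$.

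(b) The functional is not convex, and assertion (ii) of Theorem 7.1 holds.

<u>Proof</u>: Convexity means that $K$ is positive semidefinite. In that case, take $g=-\int_GK(\cdot,z)u(z)\,dz$, so that $J_g(u+v)-J_g(u)=\frac12Q(v)\ge0$. Otherwise, Lemma 6.1 gives assertion (i) of Theorem 7.1. ///

In Example 1.1, the Gaussian kernel falls under (a). For $\varepsilon>0$, the double integral of $e^{-|x-z|^2}-\varepsilon$ over a sufficiently large ball containing $G$ is negative. Lemma 6.1, applied on that ball, shows that the order is finite everywhere. Theorem 7.1 then applies on $G$.

### 7.2. Sharpness of the exponent.

<u>Theorem 7.3.</u> Let $G=(-1,1)$, and let $K$ have finite order $q$ at $0$. If $q\ge1$, assume that $T_{q-1}(0)$ is positive definite. For every $0<\alpha<1$, there is a $g\in C^{2q,\alpha}(\overline G)$ for which (7.1) has a unique global minimizer, and this minimizer has infinitely many switchings accumulating at $0$.

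<u>Proof</u>: Taylor expansion in each variable gives

$$K(x,z)=\sum_{i,j<q}k_{ij}x^iz^j+\sum_{i<q}\big(x^ir_i(z)+z^ir_i(x)\big)+O(|x|^q|z|^q),$$

where $[k_{ij}]$ is positive definite and $r_i(z)=O(|z|^q)$. Completing the square in the moments $\int x^iv\,dx$, $i<q$, we get

$$Q(v)\ge-C_2\Big(\int_G|x|^q|v|\,dx\Big)^2. \tag{7.6}$$

Take $\omega(x):=|x|^{2q+\alpha}\sin\log|x|$, with $\omega(0)=0$. This function belongs to $C^{2q,\alpha}(\overline G)$. Put $d\lambda:=|x|^qdx$ and $\rho:=|\omega|/|x|^q$.

We substitute $|x|=e^{-y}$, so that $d\lambda=e^{-(q+1)y}dy$ on each half of $G$. For $j\pi\le y\le(j+1)\pi$, the inequality $\rho\le t$ implies $|\sin y|\le te^{(q+\alpha)(j+1)\pi}$. Summation over $j$ gives

$$\lambda\{\rho\le t\}\le C_3\,t\sum_{j\ge0}e^{-(1-\alpha)j\pi}=:\Theta t,\qquad\Theta<\infty .$$

Choose $R>C_2\Theta$. By (7.4) and (7.6), the difference (7.3) is positive for every competitor with $v\ne0$. The control (7.2) is therefore the unique minimizer. It switches at all the points $\pm e^{-j\pi}$, $j\ge1$. ///

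<u>Remark 7.1.</u> The same proof works on $(-1,1)^d$ for kernels depending only on $x_1,z_1$. The kernel

$$K(x,z)=\sum_{i<q}x_1^iz_1^i-x_1^qz_1^q$$

has order at most $q$ everywhere, and satisfies the hypothesis of Theorem 7.3 at $x_1=0$. Thus, for every $d$ and $q$, the class $C^{2q+1}$ in Theorem 5.2 cannot be replaced by $C^{2q,\alpha}$ with $\alpha<1$.

## 8. Second-order Volterra equations.

We finish with the equation

$$\varphi(t)=\varphi_0(t)+\int_0^tf_1(t,y,\varphi(y),u(y))\,dy+\tfrac12\int_0^t\int_0^tf_2(t,y,z,\varphi(y),\varphi(z),u(y),u(z))\,dy\,dz \tag{8.1}$$

on $G=(0,1)$, with the cost (1.2) and a Lipschitz $g$. This is (1.1) with the smooth functions $f_1,f_2$ multiplied by the indicators of $y<t$ and $\max(y,z)<t$.

The right-hand side is still a smooth map from $C\times L^1$ to $C$. The operator $A$ is of Volterra type with a bounded kernel, so $I-A$ is invertible on continuous functions and on bounded functions. The derivation of (3.2) and (3.3) is therefore unchanged, with bounded switching kernels. The state is Lipschitz and the co-state is bounded, so the switching functions have a common Lipschitz constant $L$. They need not have higher derivatives, and we obtain only the analogue of order zero.

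<u>Theorem 8.1.</u> Let $\mu^*$ be a local minimizer for (8.1). Suppose that every switching kernel satisfies $K^{ab}\le-\kappa<0$ a.e. on $I\times I$, for an interval $I\subset G$. Then $\mu^*$ is ordinary and piecewise constant on $I$, with at most $4|U|^2L/\kappa$ switchings.

<u>Proof</u>: Fix an ordered pair $(a,b)$. We claim that, for small $\varepsilon>0$,

$$\int_{I\cap\{\sigma\le\varepsilon\}}\mu_a^*\,dt\le\frac{4\varepsilon}{\kappa}. \tag{8.2}$$

Otherwise, there is an admissible $v\ge0$ supported in this set, with $\|v\|_1=4\varepsilon/\kappa$. Dividing (3.2) by $\|v\|_1$ gives $\varepsilon-2\varepsilon\ge-16C_0\varepsilon^2/\kappa^2$, which is false for small $\varepsilon$.

By (8.2), $\mu_a^*=0$ a.e. on $I\cap\{\sigma=0\}$. Together with (3.3), this shows that $\mu^*$ is an ordinary control $u$ on $I$.

For almost every $t$ with $t,t+h\in I$, $u(t)=a$ and $u(t+h)=b$, we have $\sigma(t+h)\le0$, and hence $\sigma(t)\le Lh$. Summing (8.2) over the ordered pairs, we obtain, for small $h>0$,

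$$|\{t:\ t,t+h\in I,\ u(t)\ne u(t+h)\}|\le4|U|^2Lh/\kappa .$$

The characterization of variation by difference quotients gives $V(\mu^*;I)\le8|U|^2L/\kappa$. Each switching contributes $2$ to this variation. ///
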